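# Entanglement at the onset of frustration in the mixed classical-quantum 2-satisfiability problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed ensemble of Potirniche, Laumann and Sondhi, a fraction $\beta$ of the clauses of a random 2-SAT instance are Haar-random quantum projectors. We ask how much energy an unsatisfiable instance costs, and how much of that cost entanglement can remove. For fixed $0<\beta<1$, at a small relative distance $\delta$ above the phase boundary and in the limit of large instances, we show that the ground state energy per qubit is of order $\delta^4/\ln(1/\delta)$. We also find the exact limit, as $\delta\to0$, of the ratio of this energy to the best product state energy. It lies strictly between $0$ and $3/5$ for every such $\beta$. Both results come from rare classical clauses flanked by two quantum ones.

---

A frustrated quantum system can lower its energy by becoming entangled. The size of this gain matters in the theory of approximation, where product states are the simplest classical witnesses of low energy. On graphs of large degree the gain per interaction is small [1], while at bounded degree shallow circuits can often improve a given product state by an extensive amount [2]. For random quantum satisfiability, Hsu *et al.* [3] asked which energy densities product states can reach, and studied the question numerically and by the cavity method.

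Two-body problems are a natural place to seek exact answers. With rank-one clauses, a satisfiable instance always has a product solution [4], so any gain belongs to the UNSAT phase. The transition has been studied for Haar-random clauses [5] and for discrete families of product clauses [6]. Potirniche, Laumann and Sondhi [7] located it in a mixture of classical and Haar-random clauses, and proposed that mixture as a setting for entanglement in low-energy states. For purely classical 2-SAT, Coppersmith *et al.* [8] placed the energy per bit just above threshold between the orders $\delta^3/\ln(1/\delta)$ and $\delta^3$. For MAX CUT the order is $\delta^3$ [9]. We know of no energy estimates for the mixture.

In this paper we show that every proper mixture is softer than the classical problem, with energy density of order $\delta^4/\ln(1/\delta)$. We also show that, close enough to the boundary, entanglement removes more than two fifths of the product state energy. We first reduce the instance to a core made of long chains and find the law of their weakest points. We then bound the energy from both sides and compute the gain.

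**The mixed ensemble and its energies:** Join each pair of $N$ qubits with probability $2\alpha/(N-1)$. With probability $\beta$ an edge is quantum and carries a Haar-random rank-one projector. Otherwise it is classical and forbids one of the four bit patterns, chosen uniformly. Let $H$ be the sum of the projectors, $E_0$ its lowest eigenvalue, and $E_{\rm prod}$ its minimum over product states. The boundary found in [7] is
$$\alpha_c=\frac{2}{1+\beta+\sqrt{1+10\beta-7\beta^2}},$$
and we write $\alpha=(1+\delta)\alpha_c$.

**Theorem.** *Fix $0<\beta<1$. There are constants $c,C>0$ and a function $\eta(\delta)\to0$ as $\delta\to0$ such that, for each sufficiently small $\delta>0$, with probability tending to one as $N\to\infty$,*
$$c\,\frac{\delta^4}{\ln(1/\delta)}\le\frac{E_0}{N}\le C\,\frac{\delta^4}{\ln(1/\delta)},\qquad \left|\frac{E_0}{E_{\rm prod}}-r(\beta)\right|\le\eta(\delta).$$
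*The number $r(\beta)$ is given by Eq. (8) and satisfies*
$$0<r(\beta)\le\frac{1+\alpha_c\beta}{2+\alpha_c\beta}<\frac35 .$$

Below, constants depend only on $\beta$. We always take $N\to\infty$ first, and $o(\cdot)$ refers to $\delta\to0$ except in $o(N)$. Put
$$\mathcal N=\delta^3N,\qquad \varepsilon=\delta/\ln(1/\delta).$$
Altering one edge changes either energy by at most 1. Both therefore have variance $O(N)$, by the Efron–Stein inequality, and it suffices to estimate expectations. For the same reason we may discard $o(N)$ edges, and may give each pair of sites a Poisson number of edges. The *skeleton* is the instance with its Haar projectors left unspecified.

**The molecular snip-core:** The removal of a quantum leaf in [7] relies on product states, so we snip larger units. A *molecule* is a connected component of the quantum edges, possibly a single site. Each site has two *ports*, one for each bit value, and a classical edge is attached to the two ports that it forbids.

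To *choose* a port is to give its site the opposite value, which satisfies every edge attached there. If the molecule is a tree, Bravyi's transfer matrices [4] extend this choice to a product state satisfying its quantum edges. A tree molecule that uses at most one port can thus be snipped, with its classical edges, without changing $E_0$ or $E_{\rm prod}$. A path of classical edges is *unsnippable* if it enters and leaves each intermediate molecule by different ports.

The skeleton converges locally to a random tree [10]. The molecule of a given site is a Galton–Watson tree with Poisson$(2\alpha\beta)$ offspring; call its size $S$. Every port carries Poisson$(\nu)$ further classical edges, where $\nu=\alpha(1-\beta)$, each leading to the root of a fresh molecule. Unsnippable paths form a branching process with mean
$$\nu\,(2\,\mathbb ES-1)=\alpha(1-\beta)\frac{1+2\alpha\beta}{1-2\alpha\beta}.$$
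This equals 1 at $\alpha_c$, where $2\alpha_c\beta<1$. For small $\delta$, then, $S$ has uniformly exponential tails, the mean is $1+\Theta(\delta)$, and the survival probability is $\zeta=\Theta(\delta)$ [11].

On the tree, repeated snipping leaves the *core*: the classical edges on doubly infinite unsnippable paths, together with their molecules. A molecule entered along a core edge has Poisson$(\nu\zeta)$ further core edges at each port, conditioned on at least one away from the entry port. Call it a *bead* if it has two core edges in all, and a *junction* otherwise. A bead with a single site is a *bit*. We read off three facts.

1. Successive molecules along the core are independent and identically distributed, with uniformly exponential size tails. Each is a junction with probability $\Theta(\delta)$ and a bit with probability at least $c$. A junction has two further edges with probability $1-O(\delta)$, and $2+O(\delta)$ on average.
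2. As $\delta\to0$, the law of a bead tends to that of the Galton–Watson molecule at $\alpha_c$ weighted by $2S-1$, entered at its root and left by a uniformly chosen other port.
3. Core edges have density $\Theta(\delta^2)$, so there are $\Theta(\mathcal N)$ edges at junctions.

A *strand* is a maximal run of beads between junctions. If it contains at least two bits, the part from its first bit to its last is a *link*, and the part between consecutive bits is a *segment*. The number $k$ of segments in a link is geometric with mean $\Theta(1/\delta)$. Given $k$, the segments are independent and identically distributed. Removing the links, but keeping their end bits, leaves components that we call *hubs*.

All the objects we use will be finite and recognizable from a finite neighborhood. Snip the actual instance for $R$ rounds, and let $N\to\infty$ and then $R\to\infty$. Up to $o(N)$ edges it becomes a union of these objects, with the densities computed on the tree.

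A bit meets only classical edges, so its value is conserved by $H$. The energy of a product state is affine in the probability that the bit equals 1. In both problems we may therefore give the bits definite values.

Once the values $z$ of the end bits are fixed, hubs and links decouple. A link costs nothing unless both end bits take the values forbidden by its end edges, in which case it is *violated*. At least one of its segments is then violated in the same sense, and we can arrange for any prescribed segment to be the only one. Let $w\le w'$ be the ground state and product energies of a violated segment, and let $W,W'$ be their minima over the link. Up to $o(N)$,
$$E_0=\min_z\mathcal H(z),\qquad E_{\rm prod}=\min_z\mathcal H'(z).\tag{1}$$
Here $\mathcal H$ sums the hub ground state energies and the weights $W$ of violated links, and $\mathcal H'$ is its product state counterpart.

**Energy of a segment:** The path between the two frozen bits of a violated segment is its *spine*, with sites $0,\dots,n$ and edges $1,\dots,n$. Quantum trees may hang from it. A spine edge is a *fuse* if it is classical and both neighboring spine edges are quantum.

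Removing a fuse leaves two halves, with total Hamiltonian $H_0$. The frozen bits force every qubit, so $H_0$ has a unique ground state $\Omega$, which is a product. Let $\Xi$ be $\Omega$ with the two qubits of the fuse replaced by their orthogonal states, and let $\Pi_0$ project those two qubits onto these states. Define
$$\rho=\min_\chi\big\{\langle\chi|H_0|\chi\rangle+\|\Pi_0(\Xi+\chi)\|^2\big\},\tag{2}$$
where $\chi$ ranges over unnormalized vectors. Let $F$ be the distribution function of a product of two independent uniform variables, so $F(y)=y\ln(e/y)$ on $(0,1]$.

**Lemma 1.** *For a segment with skeleton $\tau$ on $|\tau|$ sites, $\mathbb P(w\le y)\le C|\tau|^CF(y)$. As $y\to0$,*
$$\frac{\mathbb P(w\le y)}{F(y)}\to c_\tau:=\sum_{\rm fuses}\mathbb E\rho^{-1},\qquad \frac{\mathbb P(w'\le y)}{F(y)}\to c'_\tau:=\#\,{\rm fuses}.$$

*Proof.* Write edge $j$ as a bilinear form $\Phi_j$ of unit Frobenius norm. Its energy in a state $\psi$ is $\|\Phi_j\psi\|^2$, where $\Phi_j$ contracts sites $j-1$ and $j$. Let $\mathcal E^2$ be the total energy of $\psi$.

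Starting from the frozen states $u_0$ and $s_n$, define unit vectors by $\Phi_j(u_{j-1},u_j)=0$ and $\Phi_j(s_{j-1},s_j)=0$. Let $f_j$ and $g_j$ be unit functionals annihilating $u_j$ and $s_j$. Almost surely these are well defined up to phase, and $u_j,s_j$ are linearly independent. Indeed they are orthogonal at the end sites and between two classical edges. Elsewhere their relative orientation is uniform, because a quantum edge has a law invariant under rotation of either qubit.

*Step 1: a rough bound.* Let $J$ be the $2\times2$ Levi-Civita matrix. For vectors in $\mathbb C^2$,
$$(a^TJb)\,v=(a^Tv)Jb-(b^Tv)Ja .$$
Take forms $\Phi$ on qubits $1,2$ and $\Psi$ on qubits $2,3$. Applying the identity to product vectors and extending linearly gives a quantitative version of Bravyi's rule for implied constraints:
$$\|(\Phi J\Psi)\psi\|\le\|\Psi\|\,\|\Phi\psi\|+\|\Phi\|\,\|\Psi\psi\|,$$
with operator norms on the right.

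Let $\Phi_{ij}$ be $\Phi_{i+1}J\cdots J\Phi_j$, scaled to operator norm 1. Let $C_{ij}$ be the least constant such that $\|\Phi_{ij}\psi\|^2\le C_{ij}\sum_{i<l\le j}\|\Phi_l\psi\|^2$ for all $\psi$. For $i<l<j$, Cauchy–Schwarz gives
$$C_{ij}\le(C_{il}+C_{lj})/b^2,\qquad b=\|\Phi_{il}J\Phi_{lj}\|.$$
If both edges at $l$ are classical, then $b=1$. Otherwise rotate qubit $l$ on a quantum side. This preserves $C_{il}$ and $C_{lj}$, and the leading singular vectors show that $b^2$ is bounded below by an independent uniform variable. Thus $\mathbb E(b^{-3/2}\mid C_{il},C_{lj})\le4$. Repeated bisection, as in [12], starting from $C_{j-1,j}\le2$, yields $\mathbb EC_{ij}^{3/4}\le16n^3$.

Since the end edges are classical, $\Phi_{0j}=\langle u_0|\otimes f_j$ and $\Phi_{jn}=g_j\otimes\langle s_n|$ up to phases. With $V_j=C_{0j}^{1/2}$, $V'_j=C_{jn}^{1/2}$ and $V_0=V'_n=0$, we obtain
$$\|f_j\psi\|\le V_j\mathcal E,\qquad \|g_j\psi\|\le V'_j\mathcal E.\tag{3}$$
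Each of $V_j,V'_j$ has $3/2$-moment at most $16n^3$. This tail is too heavy on its own. We will arrange to use only minima of two independent such quantities.

*Step 2: an identity for domain walls.* The product state $u_0\cdots u_{j-1}s_j\cdots s_n$ violates only edge $j$, with amplitude $d_j=\Phi_j(u_{j-1},s_j)$. Let $\omega_j$ be the corresponding bra, and let $u_l^*,s_l^*$ be the basis dual to $u_l,s_l$. For some $|\kappa_j|\le1$,
$$\frac{\Phi_j-\kappa_j\,f_{j-1}\otimes g_j}{d_j}=\langle u_{j-1}|\otimes s_j^*+u_{j-1}^*\otimes\langle s_j|-\langle u_{j-1}|\otimes\langle s_j|.\tag{4}$$
To check this, note that the two sides agree whenever the first argument is $u_{j-1}$ or the second is $s_j$. The right side vanishes on the pair of orthogonal states, which fixes $\kappa_j$.

Extend (4) along the spine by bras $\langle u|$ on the left and $\langle s|$ on the right, and call the result $D_j$. Extend $s_l^*$ and $u_l^*$ in the same way to $A_l$ and $B_l$. With $\gamma_l=\langle u_l|s_l\rangle$,
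$$\omega_j=B_{j-1}+\gamma_{j-1}A_{j-1}=A_j+\bar\gamma_jB_j,\qquad D_j=A_j+B_{j-1}-\omega_j .$$
Hence $A_j=D_j+\gamma_{j-1}A_{j-1}$ and $B_{j-1}=D_j+\bar\gamma_jB_j$. The frozen ends give $A_0\psi=B_n\psi=0$, and $|\gamma_l|\le1$. Iterating and using (3), we find for every $l$
$$\|\omega_l\psi\|\le\sum_j\|D_j\psi\|\le\mathcal E\sum_j\frac{1+M_j}{|d_j|},\qquad M_j=\min(V_{j-1},V'_j).$$

Put $\Lambda_l=\sum_{j\le l}V_j$, $\Lambda'_l=\sum_{j\ge l}V'_j$ and $T=\max_l\min(\Lambda_l,\Lambda'_l)$. A union bound for the commuting single-site projectors gives
$$\|\psi\|\le\|\omega_l\psi\|+(\Lambda_{l-1}+\Lambda'_l)\mathcal E .$$
Taking the first $l\ge1$ with $\Lambda_l\ge\Lambda'_l$, we conclude that
$$w^{-1/2}\le2T+\sum_j\frac{1+M_j}{|d_j|}.\tag{5}$$

*Step 3: the tail.* The two arguments of each minimum depend on disjoint sets of edges. So $M_j$ and $T$ exceed $t$ with probability at most $Cn^Ct^{-3}$, and $\mathbb E(1+M_j)^2\le Cn^C$.

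By rotation invariance, $|d_j|^2$ is independent of $M_j$. It is Beta$(1,3)$ for a quantum edge. For a classical edge it is a product of independent uniform variables, one for each quantum neighbor on the spine. By (5), $w\le y$ implies either $4T\ge y^{-1/2}$ or one of the events
$$\mathcal B_j=\{|d_j|^2\le4n^2(1+M_j)^2y\}.$$
Concavity of $F$ gives $\mathbb P(\mathcal B_j)\le Cn^CF(y)$, which proves the first claim. For fixed $\tau$, the event involving $T$ and all non-fuse events $\mathcal B_j$ contribute only $O(y)=o(F(y))$.

*Step 4: a single fuse.* Fix a fuse $j$. By rotation invariance we may hold its halves fixed, including $\rho$, $M_j$ and the gap $\Delta>0$ of $H_0$, and take
$$\Phi_j=\big(\theta\langle u_{j-1}|+\sqrt{1-\theta^2}f_{j-1}\big)\otimes\big(\theta'\langle s_j|+\sqrt{1-\theta'^2}g_j\big).$$
Here $\theta^2,\theta'^2$ are independent and uniform, and phases are absorbed in $f,g$. The state $\Omega$ has energy $|d_j|^2=(\theta\theta')^2$.

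Any normalized state of no greater energy is, up to phase, $a\Omega+\theta\theta'\chi$ with $a\ge0$, $\chi\perp\Omega$ and $\|\chi\|^2\le1/\Delta$. As $\theta,\theta'\to0$, we have $a\to1$ and $\Phi_j\to f_{j-1}\otimes g_j$. Its energy divided by $(\theta\theta')^2$ thus converges, uniformly in bounded $\chi$, to the expression minimized in (2).

If the state is a product, its two fuse qubits deviate from $u_{j-1}$ and $s_j$ by $O(\theta\theta')$. This is $o(\theta)$ and $o(\theta')$, so the fuse alone still costs $(1-o(1))(\theta\theta')^2$. Therefore
$$\frac{w}{(\theta\theta')^2}\to\rho,\qquad\frac{w'}{(\theta\theta')^2}\to1.\tag{6}$$

The bounds (3) use only edges in the halves, so $\|\Pi_0\chi\|^2\le M_j^2\langle\chi|H_0|\chi\rangle$. Inserting this in (2) gives $\rho^{-1}\le1+M_j^2$. Given the halves, the part of $\mathcal B_j$ where $\theta$ or $\theta'$ exceeds a fixed constant has probability $O(y)$. Hence (6) implies
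$$\mathbb P(w\le y,\ \mathcal B_j\mid{\rm halves})/F(y)\to\rho^{-1}.\tag{7}$$
The left side is at most $4n^2(1+M_j)^2$, so we may take expectations.

It remains to rule out double counting. The limit (7) is unchanged if we also require $\theta^2,\theta'^2<\Delta$. For $i<j$, the wall state at $i$, extended to the hanging trees, has energy $|d_i|^2$ in the left half. It puts qubit $j-1$ in the state $s_{j-1}$, whose component orthogonal to $u_{j-1}$ has size $\theta$. Thus $|d_i|^2\ge\Delta\theta^2>|d_j|^2$, and likewise for $i>j$. The restricted events make $j$ the unique minimizer of $|d_i|$, so they are disjoint.

Summing over fuses proves the limit for $w$. Since $w'\ge w$, the same argument applies to $w'$, with 1 in place of $\rho$. ∎

We can now define
$$r(\beta)=\frac{\mathbb Ec'_\tau}{\mathbb Ec_\tau}=\frac1{\mathbb E\rho^{-1}},\tag{8}$$
where $\tau$ is built from the limiting beads of fact 2. In the last expression the two halves are independent. Each begins with a bead whose two ports lie on different sites, and continues with independent beads up to the first bit. Lemma 1 and the exponential tail of $|\tau|$ give $r>0$.

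**Upper bound on the energy:** Consider a link with segments $\tau_1,\dots,\tau_k$. Given the skeleton their energies are independent, and $k\to\infty$ in probability as $\delta\to0$. Apply Lemma 1 at $y=t/(k\ln k)$, for which $kF(y)\to t$. Its polynomial bound controls the large segments, so the law of large numbers gives, in probability,
$$\mathbb P(k\ln k\,W>t\mid{\rm skeleton})\to e^{-t\,\mathbb Ec_\tau},\qquad \mathbb P(k\ln k\,W'>t\mid{\rm skeleton})\to e^{-t\,\mathbb Ec'_\tau}.\tag{9}$$
In particular, $W/\varepsilon$ and $W'/\varepsilon$ are tight and bounded away from zero in probability.

Given the skeleton, links are independent of one another and of the hubs. We may thus couple $W$ and $W'$ afresh on each link without changing the law of either minimum in (1). Under the quantile coupling, (9) gives
$$W/W'\to r\quad\text{in probability}.\tag{10}$$

Call a link *light* if $W,W'\le K\varepsilon$. Choose the constant $K$ so that, for small $\delta$, a strand contains a light link with probability at least $9/10$. Removing the light links splits the core into *clusters*. By fact 1, a cluster is explored by a branching process with mean at most $(2+O(\delta))/10<1/2$. Clusters are therefore finite trees.

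Let $\partial$ count the ends of light links at a cluster. Seen from one such end, $\partial$ has bounded mean. Summing over the $O(\mathcal N)$ ends,
$$\mathbb E\sum_{\rm clusters}\partial^2\le C\mathcal N.\tag{11}$$

We can *reset* a cluster by choosing, in each molecule, the port facing a fixed root. This assigns values to its end bits for which all its hubs and links cost nothing, in both problems. Resetting every cluster leaves only light links violated, so
$$\mathbb EE_0\le\mathbb EE_{\rm prod}\le C\varepsilon\mathcal N.\tag{12}$$

We also need to know that hubs rarely carry energy. With probability $1-O(\delta)$, an edge at a junction belongs to a hub made of one junction and three legs, each ending in a bit. The shape of this hub is tight as $\delta\to0$.

Call a leg *active* if its bit takes the value forbidden by the leg. If all active legs enter the junction by one port, choosing that port gives a product solution. Otherwise the hub contains an unsnippable spine with both ends frozen, whose energy is almost surely positive by (5).

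Call a three-legged hub *regular* if all its positive energies are at least $\sqrt\varepsilon$. By tightness, all but $o(\mathcal N)$ junction edges lie in regular hubs, in expectation. By (12), an optimal $z$ for either problem gives positive energy to only $O(\sqrt\varepsilon\,\mathcal N)=o(\mathcal N)$ regular hubs, again in expectation.

**Lower bound on the energy:** We first count the constraints that must be broken. The construction adapts the hourglasses of Bollobás *et al.* [13].

**Lemma 2.** *For small $\delta$, with probability tending to one, every choice of one port in each molecule leaves at least $c\mathcal N$ classical edges with neither end chosen.*

*Proof.* Split the classical edges into two independent batches. The first has the critical intensity $1/(2\mathbb ES-1)$ per port, and the second has intensity at least $c\delta$. We begin with the first batch, on the limiting tree.

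Let $Z_j$ count the unsnippable paths with $j$ edges from a given port. The standard estimates for critical branching processes [11] are $\mathbb EZ_j=\Theta(1)$, $\mathbb EZ_j^2\le Cj$ and $\mathbb P(Z_j>0)\le C/j$. For large $L$, the sum $Y=\sum_{L/2<j\le L}Z_j$ therefore satisfies
$$\mathbb EY\ge cL,\qquad \mathbb EY^2\le CL^3,\qquad \mathbb P(Y>0)\le C/L .$$
With $m=\lceil c_0L^2\rceil$ and $c_0$ small, $\mathbb E(Y;Y\ge m)\ge cL/2$. Cauchy–Schwarz then gives $\mathbb P(Y\ge m)\ge c/L$.

Mark each single-site molecule independently with probability $p=c_1/L$. A marked site is a *center* if each of its ports starts at least $m$ unsnippable paths of length at most $L$. Select $m$ of them at random at each port, and call these its *arms*. A site is a center with probability at least $cp/L^2$, so it has at least $cp$ arms on average.

An arm $\pi$ at a center $o$ is *spoiled* if it meets an arm of another center $o'$. In that case either $o'$ lies on $\pi$, or at least $m$ unsnippable paths of length at most $2L$ start on $\pi$, otherwise avoid it, and pass through $o'$. To obtain these, follow the spoiling arm from $o'$ to its first contact with $\pi$, and attach any arm from the opposite port of $o'$.

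Each arm $\pi$ also has $m$ partners $\pi'$ at the opposite port of $o$. The expected number of candidate pairs $(\pi,\pi')$ at a site is $O(L^2)$. Given a pair, there are $O(L^2)$ of the additional paths on average: each either stays within $\pi'$, or leaves $\pi\cup\pi'$ at one of $O(L)$ molecules and continues in a fresh critical tree. Each such path contains $O(pL)$ marks on average. The expected number of spoiled arms at a site is thus at most
$$C\,\frac pm\,L^2\Big(pL+\frac{L^2\,pL}{m}\Big)\le Cc_1p .$$
For small $c_1$, at least half the centers have fewer than $m/2$ spoiled arms.

These conditions are local. With high probability the finite graph therefore has $t=\lceil cN/L^3\rceil$ centers with at least $m/2$ arms at each port, such that arms of different centers are disjoint and have treelike neighborhoods.

At the last molecule of each arm, pick a port other than the entry. An edge of the second batch between picked ports of different centers completes an unsnippable path between ports $a,a'$ of those centers. Each intermediate molecule can serve only one edge of this path. So unless $a$ or $a'$ is chosen, some edge of the path has neither end chosen. The path acts as a 2-SAT clause on the centers.

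Each of the $4\binom t2$ possible clauses arises independently with probability at least $c\delta m^2/N$. This exceeds $16/t$ when $L=\lceil C_1/\delta\rceil$ with $C_1$ large. Thin the clauses to probability exactly $16/t$, keeping one path for each.

A fixed assignment violates a binomial number of clauses with mean $8(t-1)$. By Chernoff's bound, this number is below $4(t-1)$ with probability at most $e^{-(t-1)}$. A union bound covers all $2^t$ assignments.

For a large absolute constant $d$, with high probability at most $t$ clauses touch a center of degree above $d$. Any edge lies on at most $d$ of the other paths. So at least $2t/d\ge c\mathcal N$ edges have neither end chosen. ∎

Now let $z$ minimize $\mathcal H$. We turn it into a choice of ports. Snipped molecules choose the port that they used when removed, and end bits follow $z$. An unviolated link, or a regular hub of zero energy, can serve all its edges. A violated link leaves one edge unserved. Any other hub can serve all its edges except those at junctions, and these number $o(\mathcal N)$ in total, in expectation.

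By Lemma 2, at least $c\mathcal N/2$ links are violated on average. By (9), for a small enough constant $c'$, at most $c\mathcal N/4$ links have $W<c'\varepsilon$ on average. Hence
$$\mathbb EE_0\ge\tfrac14cc'\,\varepsilon\mathcal N.\tag{13}$$
Together with (12), this gives the order of the energy.

**The entanglement gain:** Fix $\xi>0$ and let $z$ minimize $\mathcal H$. Flag every irregular hub, every regular hub with positive energy, and every link for which $W/(rW')$ lies outside $[(1+\xi)^{-1},1+\xi]$. By (10) and the estimates on hubs, the expected number of flags is $o(\mathcal N)$.

Reset each cluster containing a flag, and call the result $z'$. All hubs now have zero product energy. A link violated by $z'$ either is unflagged and was violated by $z$, or is a light link that is flagged or borders a reset cluster. By Cauchy–Schwarz and (11),
$$\mathbb E\sum_{\rm reset}\partial\le\Big(\mathbb E\,\#{\rm flags}\cdot\mathbb E\sum_{\rm clusters}\partial^2\Big)^{1/2}=o(\mathcal N).$$
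Light links cost at most $K\varepsilon$ each, so
$$r\,\mathbb EE_{\rm prod}\le(1+\xi)\,\mathbb EE_0+o(\varepsilon\mathcal N).$$
Starting instead from a minimizer of $\mathcal H'$ gives
$$\mathbb EE_0\le(1+\xi)\,r\,\mathbb EE_{\rm prod}+o(\varepsilon\mathcal N).$$
By (13) the errors are negligible. Letting $\xi\to0$ shows that the ratio tends to $r$.

It remains to bound $r$. In (2), try $\chi=-t\,\Xi$, a double flip of the kind used in [2]. With $h=\langle\Xi|H_0|\Xi\rangle$, this gives
$$\rho\le\min_t\,[\,t^2h+(1-t)^2\,]=\frac{h}{1+h}.$$
Only quantum edges at the two flipped qubits contribute to $h$. Each qubit has one such edge on the spine, with mean energy $1/2$. By fact 2 it also has a Poisson$(2\alpha_c\beta)$ number of hanging edges, each with mean energy $1/4$. Thus $\mathbb Eh=1+\alpha_c\beta<3/2$, and Jensen's inequality gives
$$\frac1r=\mathbb E\rho^{-1}\ge1+\frac1{1+\alpha_c\beta}>\frac53 .$$
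This completes the proof of the theorem. ∎

**Concluding remarks:** We have found the order of the energy just above the mixed phase boundary, and the exact limiting fraction of it that survives entanglement. By monotonicity, the energy is also extensive for every $\alpha>\alpha_c(\beta)$ when $0<\beta<1$.

Both effects require the two kinds of clause to meet. At a fuse, two independently small amplitudes multiply, which produces the logarithm. The two fuse qubits can then flip coherently to cancel part of the violation, which a product state cannot do at the same order. The ratio can be computed because this process only rescales the exponential weights in (9). We never have to solve the global optimization over the end bits.

That optimization would determine the prefactor of $\delta^4/\ln(1/\delta)$, which we leave open. Our estimates are also not uniform near the ends of the boundary, and they make no claim at $\beta=0$ or $\beta=1$. In particular, the ratio equals 1 at $\beta=0$ but its limit is below $3/5$ at every fixed $0<\beta<1$. It would be interesting to find the crossover when $\beta$ and $\delta$ vanish together.
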